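\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lzero}{\mathcal{L}_0}
\newcommand{\Ugap}{\mathcal{U}}
\newcommand{\Gap}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tF}{\widetilde F}
\newcommand{\argmin}{\mathop{\rm argmin}}

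\title{Optimal Second-Order Complexity of Computing the Pareto Front in Convex Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many evaluations of values, gradients and Hessians are needed to approximate the Pareto front of $m$ convex objectives with Lipschitz continuous Hessians to accuracy $\eps$. If the objectives are $\mu$-strongly convex, $\mu\ge0$, and the other data are normalized, the answer has order $\eps^{-(m-1)/2-2/7}$ for $\eps\ge\mu$, order $\eps^{-(m-1)/2}(\eps/\mu^3)^{1/7}$ for $\mu^3\le\eps\le\mu$, and order $(\mu^3\eps)^{-(m-1)/4}$ for $\eps\le\mu^3$. A deterministic multilevel regularized Newton method attains these bounds in every dimension. The lower bounds hold for all randomized methods and match without logarithmic factors. They rest on an explicit piecewise cubic convex family whose Pareto set is folded so often that Taylor models cannot be reused along it. In particular, without strong convexity, no continuation or warm-start strategy improves the worst-case order obtained by paying for every vertex of the front separately.
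\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{model}
\min_{x\in\R^n}F(x):=(f_1(x),\dots,f_m(x)),\qquad m\ge2,
\end{equation}
in which every $f_i$ is convex and has an $H$-Lipschitz Hessian. We allow a common modulus of strong convexity $\mu\ge0$. The solution of \eqref{model} is a set of trade-offs, the Pareto front, and a decision maker usually needs to see this set before choosing a point from it.

Most of the complexity theory for \eqref{model} concerns a single point of the front. The steepest descent method of Fliege and Svaiter \cite{fliege2000} has the rate $\OO(k^{-1})$ on convex problems \cite{fliege2019}, acceleration gives $\OO(k^{-2})$ \cite{tanabe2023}, and first-order lower bounds appear in \cite{sampaio}. On the second-order side, Fliege, Gra\~na Drummond and Svaiter \cite{fliege09} introduced a Newton method with fast local convergence. Wu, Wang and Hu \cite{wu2026} recently obtained a global rate for a regularized Newton method. They measure progress by the merit function of Tanabe, Fukuda and Yamashita \cite{tanabe24},
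\begin{equation}\label{eq:U}
\Ugap(x):=\sup_{z\in\R^n}\min_{i\in[m]}\{f_i(x)-f_i(z)\},
\end{equation}
and prove $\Ugap(x^k)=o(1/k^2)$ when the level set $\Lzero:=\{x:F(x)\le F(x^0)\}$ is compact. They also show that the exponent $2$ is sharp for their iteration. As an oracle problem, however, making $\Ugap$ small at one point is no harder than scalar optimization, because $\Ugap$ is bounded by the objective gap of every weighted sum. The cost of having several objectives appears when the whole front is required.

Two lines of work address the front. The first counts scalarized problems and treats each as solved exactly. In accordance with Dudley's theorem on polyhedral approximation \cite{dudley}, $\OO(\eps^{-(m-1)/2})$ scalarizations suffice; see Klamroth and Tind \cite{klamroth} and Ararat, Ulus and Umer \cite{ararat}. The second tries to share work between neighboring scalarizations. Continuation methods \cite{hillermeier} do this by Newton steps. For strongly convex objectives, upper bounds on the total work were given by Bergou, Diouane and Kungurtsev \cite{bergou} and, for solution paths, in \cite{liu,dong}. High-order methods that build sets of stationary points of nonconvex problems are analyzed in \cite{cristofari}. These results do not say how much work can be shared. To our knowledge, the second-order oracle complexity of the front has not been determined, even for two objectives.

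For one objective the corresponding question is settled. Arjevani, Shamir and Shiff \cite{arjevani} proved a lower bound of order $\eps^{-2/7}$. The method of Monteiro and Svaiter \cite{monteiro} attains it up to a logarithm, which was removed in \cite{carmon,kovalev}. The answer for the front cannot be read off from this theory. A quadratic Taylor model is $\eps$-accurate on a ball of radius about $\eps^{1/3}$, and a regular $(m-1)$-dimensional surface is covered by about $\eps^{-(m-1)/3}$ such balls. One might therefore hope that Hessians reduce the exponent $(m-1)/2$ itself.

We solve the problem in the setting of \cite{wu2026}. The task is to produce points of merit at most $\eps$ that dominate, up to $\eps$, every point of $\Lzero$. Let $D$ bound the diameter of $\Lzero$, let $W$ bound the decrease of each objective on $\Lzero$, and put $d:=m-1$. For $W\le HD^3$ and $\eps/W$ small, the optimal number of oracle calls is, up to factors depending only on $m$,
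\begin{equation}\label{eq:regimes}
\begin{cases}
\displaystyle\Big(\frac W\eps\Big)^{d/2}\Big(\frac{HD^3}{\eps}\Big)^{2/7}, & \mu D^2\le\eps,\\[1em]
\displaystyle\Big(\frac W\eps\Big)^{d/2}\Big(\frac{H^2\eps}{\mu^3}\Big)^{1/7}, & \mu^3/H^2\le\eps<\mu D^2,\\[1em]
\displaystyle1+\Big(\frac{H^2W^2}{\mu^3\eps}\Big)^{d/4}, & \eps<\mu^3/H^2.
\end{cases}
\end{equation}
The result consists of two contributions.

\begin{itemize}
\item[{\rm (i)}] We give a deterministic multilevel regularized Newton method that attains \eqref{eq:regimes}. The first line is the expected product of Dudley's count and the scalar complexity. In the second line, warm starts make each vertex of the front cheaper than one scalar problem. In the third, one Hessian serves many vertices, and the exponent of $\eps$ is halved.

\item[{\rm (ii)}] We prove that every method, deterministic or randomized, needs the number of calls in \eqref{eq:regimes}. This is the main part of the paper. It shows that the hope described above fails as long as $\eps\ge\mu^3/H^2$. The reason is geometric: despite the Lipschitz continuity of the Hessians, a bounded Pareto set can be as large as strong convexity alone permits. For two convex objectives, the best worst-case error of the front after $k$ calls has exact order $k^{-14/11}$.
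\end{itemize}

Section~\ref{sec:prelim} fixes the problem class and the oracle model. Section~\ref{sec:algorithm} describes the method and proves the upper bound. Section~\ref{sec:barrier} builds the folded family and proves the lower bound. Two technical lemmas are placed in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
The symbol $\|\cdot\|$ stands for the Euclidean norm and for the operator norms it induces on multilinear maps. Inequalities between vectors hold coordinate by coordinate. We write $\one$ for the all-ones vector, $[m]:=\{1,\dots,m\}$, $t_+:=\max\{t,0\}$, and $\Delta_m$ for the unit simplex of $\R^m$. Throughout, $d=m-1$. The relation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $m$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\subsection{Basic properties and approximate Pareto fronts}
We use the following form of Taylor's theorem \cite[Lemma~1]{nesterov2006}.

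\begin{lemma}\label{lem:taylor}
Let $f$ have an $H$-Lipschitz Hessian, and let $q(\cdot\,;z)$ be its quadratic Taylor polynomial at $z$. Then, for all $x$,
\[
|f(x)-q(x;z)|\le\frac H6\|x-z\|^3,\qquad \|\nabla f(x)-\nabla q(x;z)\|\le\frac H2\|x-z\|^2 .
\]
\end{lemma}

For $H,D,W>0$ and $\mu\ge0$, let $\mathcal F_m(H,D,W,\mu)$ be the class of pairs $(F,x^0)$, in any dimension $n$, that satisfy the following assumption.

\begin{assumption}\label{as:class}
Each $f_i$ is twice continuously differentiable, $\nabla^2f_i\succeq\mu I$, and $\nabla^2f_i$ is $H$-Lipschitz. The set $\Lzero$ has diameter at most $D$, and $F(z)\ge F(x^0)-W\one$ for all $z\in\Lzero$.
\end{assumption}

For $\mu=0$ these are the hypotheses of \cite{wu2026}, since a finite $W$ exists whenever $\Lzero$ is compact.

\begin{definition}\label{def:front}
A finite set $X\subset\R^n$ is an \emph{$\eps$-front} if
\begin{itemize}
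\item[\rm (i)] $\Ugap(x)\le\eps$ for every $x\in X$;
\item[\rm (ii)] for every $z\in\Lzero$ there is $x\in X$ with $F(x)\le F(z)+\eps\one$.
\end{itemize}
\end{definition}

The size of $X$ is not restricted, so our lower bounds measure information and not output length. Condition (i) rules out returning a fine net of a ball around $x^0$.

An \emph{oracle call} at $x$ returns $f_i(x)$, $\nabla f_i(x)$ and $\nabla^2f_i(x)$ for all $i\in[m]$. A \emph{method} knows $n$, $x^0$, $\eps$ and the parameters of the class. It makes its first call at $x^0$, and it chooses later calls and its output as arbitrary measurable functions of the earlier answers and of a random seed. Only oracle calls are counted. We put
\begin{equation}\label{eq:N}
\chi:=\frac{H^2\eps}{\max\{\mu,\eps/D^2\}^3},\qquad
\NN(W):=1+\Big(\frac W\eps\Big)^{d/2}\min\{\chi^{1/7},\chi^{d/4}\}.
\end{equation}
For $\eps\le\min\{W,HD^3\}$, the number $\NN(W)$ agrees with \eqref{eq:regimes} up to a factor $2$, and the third regime is the case $\chi<1$.

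\section{Multilevel Regularized Newton Method}\label{sec:algorithm}

In this section Assumption~\ref{as:class} holds and $0<\eps\le\min\{W,HD^3\}$. Let $\kappa:=\eps/(2D^2)$ if $\chi\ge1$, and $\kappa:=0$ otherwise. The method works with
\[
\tF(x)=(\tilde f_1(x),\dots,\tilde f_m(x)):=F(x)-F(x^0)+\frac\kappa2\|x-x^0\|^2\one .
\]
The added quadratic is at most $\eps/4$ on $\Lzero$. Each $\tilde f_i$ is strongly convex with modulus $\sigma:=\mu+\kappa>0$, and $H^2\eps/\sigma^3\asymp\chi$.

We scalarize with the smoothed maximum of Nesterov \cite{nesterov2005},
\begin{equation}\label{eq:Psi}
\Psi(t):=\max_{\lambda\in\Delta_m}\Big\{\langle\lambda,t\rangle-\frac W2\|\lambda\|^2\Big\},\qquad t\in\R^m .
\end{equation}
This function is convex and nondecreasing, and $\Psi(t+a\one)=\Psi(t)+a$. Hence it is $1$-Lipschitz for $\|\cdot\|_\infty$. Its gradient is the maximizer in \eqref{eq:Psi} and is $1/W$-Lipschitz. For $c\in\R^m$ define
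\[
\Phi_c(x):=\Psi(\tF(x)-c),\qquad \Phi_c^\star:=\min\Phi_c,\qquad \Gap_c(x):=\Phi_c(x)-\Phi_c^\star .
\]
The function $\Phi_c$ is $\sigma$-strongly convex, and $x_c$ denotes its minimizer. The smoothing parameter is as large as the front itself. As in Dudley's construction \cite{dudley}, the parameter $c$ then controls both the position on the front and the normal direction.

Let $Q(\cdot\,;z)$ be the vector of quadratic Taylor polynomials of $\tF$ at $z$. Given $c$, a center $y$ and $\eta\ge0$, the \emph{regularized Newton step} from $z$ is
\begin{equation}\label{eq:step}
z^+:=\argmin_{x\in\R^n}\Big\{\Psi(Q(x;z)-c)+\frac\eta2\|x-y\|^2+\frac H3\|x-z\|^3\Big\}.
\end{equation}
This is a composite cubic Newton step in the sense of \cite{doikov}. Lemma~\ref{lem:halve} combines such steps into a procedure \textsc{Halve}, which turns a point with $\Gap_c\le E$ into a point with $\Gap_c\le E/2$.

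The parameter ranges over the cube $\CC:=[-3W,3W]^d\times\{0\}$. At level $k$ we divide $\CC$ into $2^{kd}$ equal closed cells, with vertex set $\CC_k$. Put $E_k:=36dW4^{-k}$, so that
\begin{equation}\label{eq:cell}
\|c-c'\|^2\le WE_k\quad\text{if $c,c'$ lie in one cell of level $k$.}
\end{equation}
Let $J$ be the least level with $E_J\le\eps/12$; then $E_J>\eps/48$. If $\chi<1$, let $I$ be the least $k\le J$ with
\begin{equation}\label{eq:I}
2000\,m^2H^2E_k^2/\sigma^3\le E_J .
\end{equation}
If there is no such $k$, or if $\chi\ge1$, let $I:=J$.

\begin{algorithm}[H]
\caption{Multilevel Regularized Newton Method}\label{alg}
\begin{algorithmic}[1]
\State Call the oracle at $x^0$, and set $x^{0,c}:=x^0$ for $c\in\CC_0$.
\For{$k=0,\dots,I-1$ and $c\in\CC_{k+1}$}
\State Choose a vertex $c'$ of a level-$k$ cell containing $c$.
\State Obtain $x^{k+1,c}$ by four applications of \textsc{Halve} to $\Phi_c$, starting from $x^{k,c'}$ and $E=3E_k$.
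\EndFor
\State Call the oracle at $x^{I,c}$ for every $c\in\CC_I$.\label{line:call}
\If{$I<J$}
\State For $c\in\CC_J$, choose a vertex $c'$ of a level-$I$ cell containing $c$, and let $x^{J,c}$ be the step \eqref{eq:step} from $x^{I,c'}$ with $\eta=0$.\label{line:free}
\EndIf
\State Let $\hat x$ and $\hat F$ be the piecewise multilinear interpolants on $\CC$ of $x^{J,c}$ and $\tF(x^{J,c})$, $c\in\CC_J$.
\State Set $\CC':=\{c\in\CC:\hat F(c)\le\frac\eps2\one\}$ if $\kappa>0$, and $\CC':=\CC$ if $\kappa=0$.
\State \Return a finite $X\subset\hat x(\CC')$ such that $F(X)$ is $\frac\eps2$-dense in $F(\hat x(\CC'))$ for $\|\cdot\|_\infty$.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:free}
No oracle call is made after line~\ref{line:call}. The steps in line~\ref{line:free} reuse stored Taylor models. The map $\hat F$ has to be evaluated only if $\kappa>0$, and then $I=J$, so its data are known. Finally, the answer at $x^0$ and Lemma~\ref{lem:taylor} give a Lipschitz constant of $F$ on a ball containing the compact set $\hat x(\CC')$. A sufficiently fine net of that set therefore serves as $X$.
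\end{remark}

The first lemma shows that an approximate solution remains useful when $c$ changes, with a loss that is quadratic in the change.

\begin{lemma}\label{lem:transfer}
For all $x\in\R^n$ and $c,c'\in\R^m$,
\[
\Gap_{c'}(x)\le2\,\Gap_c(x)+\frac{\|c-c'\|^2}{W}.
\]
\end{lemma}

\begin{proof}
Write
\begin{equation}\label{eq:L}
L_c(x,\lambda):=\langle\lambda,\tF(x)-c\rangle-\frac W2\|\lambda\|^2,
\end{equation}
and let $\lambda:=\nabla\Psi(\tF(x)-c)$ and $\lambda^\star:=\nabla\Psi(\tF(x_c)-c)$. The equation $\nabla\Phi_c(x_c)=0$ says that $x_c$ minimizes $L_c(\cdot,\lambda^\star)$, and the minimum is $\Phi_c^\star$. Strong concavity in the second argument gives
\[
\Phi_c(x)\ge L_c(x,\lambda^\star)+\frac W2\|\lambda-\lambda^\star\|^2\ge\Phi_c^\star+\frac W2\|\lambda-\lambda^\star\|^2 .
\]
Moreover,
\[
\Phi_{c'}^\star\ge\min L_{c'}(\cdot,\lambda^\star)=\Phi_c^\star+\langle\lambda^\star,c-c'\rangle,\qquad
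\Phi_{c'}(x)\le\Phi_c(x)+\langle\lambda,c-c'\rangle+\frac{\|c-c'\|^2}{2W}.
\]
Subtract these two inequalities and use
\[
\langle\lambda-\lambda^\star,c-c'\rangle\le\frac W2\|\lambda-\lambda^\star\|^2+\frac{\|c-c'\|^2}{2W}\le\Gap_c(x)+\frac{\|c-c'\|^2}{2W}.\qedhere
\]
\end{proof}

Next we collect the properties of one step.

\begin{lemma}\label{lem:step}
Let $z^+$ be given by \eqref{eq:step}. Put $\Theta:=\Phi_c+\frac\eta2\|\cdot-y\|^2$, $r:=\|z^+-z\|$, $\lambda:=\nabla\Psi(Q(z^+;z)-c)$ and $\xi:=\sum_i\lambda_i\nabla\tilde f_i(z^+)$. Then, for all $x\in\R^n$,
\begin{align}
\Theta(z^+)+\frac H6r^3&\le\Theta(x)+\frac H2\|x-z\|^3,\label{eq:s1}\\
\|\xi+\eta(z^+-y)\|&\le\frac32Hr^2,\label{eq:s2}\\
\Phi_c(x)&\ge\Phi_c(z^+)+\langle\xi,x-z^+\rangle+\frac\sigma2\|x-z^+\|^2-\min\Big\{\frac{Hr^3}3,\frac{mH^2r^6}{72W}\Big\}.\label{eq:s3}
\end{align}
If $\eta=0$ and $\Gap_c(z)\le3E_k$, then
\begin{equation}\label{eq:s4}
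\Gap_c(z^+)\le2000\,m^2H^2E_k^2/\sigma^3 .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:taylor}, $|\Psi(Q(x;z)-c)-\Phi_c(x)|\le\frac H6\|x-z\|^3$. Comparing the objective of \eqref{eq:step} at $z^+$ and at $x$ gives \eqref{eq:s1}. The optimality condition is
\[
\sum_i\lambda_i\nabla Q_i(z^+;z)+\eta(z^+-y)+Hr(z^+-z)=0,
\]
and Lemma~\ref{lem:taylor} turns it into \eqref{eq:s2}.

The function $L_c(\cdot,\lambda)$ from \eqref{eq:L} is a $\sigma$-strongly convex minorant of $\Phi_c$ with gradient $\xi$ at $z^+$. With $t:=Q(z^+;z)-c$ and $a:=\tF(z^+)-Q(z^+;z)$,
\[
\Phi_c(z^+)-L_c(z^+,\lambda)=\Psi(t+a)-\Psi(t)-\langle\nabla\Psi(t),a\rangle\le\min\Big\{2\|a\|_\infty,\frac{\|a\|^2}{2W}\Big\}.
\]
Since $\|a\|_\infty\le Hr^3/6$, this proves \eqref{eq:s3}.

Now let $\eta=0$ and $\Gap_c(z)\le E:=3E_k$. Then $\|z-x_c\|^2\le2E/\sigma$, and \eqref{eq:s1} with $x=x_c$ gives $r^3\le3\|z-x_c\|^3$. Thus $r^2\le5E/\sigma$. Minimizing over $x$ in \eqref{eq:s3} and using \eqref{eq:s2}, we obtain
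\[
\Gap_c(z^+)\le\frac{9H^2r^4}{8\sigma}+\frac{mH^2r^6}{72W}\le\Big(29+\frac{2mE}W\Big)\frac{H^2E^2}{\sigma^3}.
\]
Since $E\le108dW$, estimate \eqref{eq:s4} follows.
\end{proof}

These estimates show that every $\hat x(c)$ nearly minimizes $\Phi_c$. A fixed point argument then shows that no part of the front is missed.

\begin{proposition}\label{prop:correct}
Algorithm~\ref{alg} returns an $\eps$-front.
\end{proposition}

\begin{proof}
We first prove that $\Gap_c(x^{k,c})\le E_k$ for all computed points. We have $\max_i\tilde f_i\ge-W$ on $\Lzero$ and $\max_i\tilde f_i>0$ outside $\Lzero$. Hence $\Phi_0\ge-3W/2$, while $\Phi_0(x^0)\le0$. Lemma~\ref{lem:transfer} gives $\Gap_c(x^0)\le3W+9dW\le E_0$ for $c\in\CC$. Suppose the claim holds at level $k$. By Lemma~\ref{lem:transfer} and \eqref{eq:cell},
\begin{equation}\label{eq:3E}
\Gap_c(x^{k,c'})\le3E_k\quad\text{if $c'$ is a vertex of a level-$k$ cell containing $c$.}
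\end{equation}
Four halvings reduce this bound to $3E_k/16\le E_{k+1}$. If $I<J$, the claim at level $J$ follows from \eqref{eq:3E}, \eqref{eq:s4} and \eqref{eq:I}.

The interpolants are continuous, and at each $c$ they are convex combinations of the data at the vertices of a cell containing $c$. Convexity and \eqref{eq:3E} at level $J$ therefore give
\begin{equation}\label{eq:interp}
\tF(\hat x(c))\le\hat F(c),\qquad \Psi(\hat F(c)-c)\le\Phi_c^\star+\frac\eps4,\qquad c\in\CC .
\end{equation}

We check condition (i) of Definition~\ref{def:front}. Let $x=\hat x(c)$ with $c\in\CC'$, let $z\in\R^n$, and put $a:=\min_i\{\tilde f_i(x)-\tilde f_i(z)\}$. Then $\Phi_c^\star\le\Phi_c(z)\le\Phi_c(x)-a$, so $a\le\eps/4$ by \eqref{eq:interp}. If $\kappa=0$ or $z\in\Lzero$, this yields $\min_i\{f_i(x)-f_i(z)\}\le\eps/2$. In the remaining case some $i$ satisfies $f_i(z)>f_i(x^0)$, and $f_i(x)\le f_i(x^0)+\eps/2$ because $c\in\CC'$. Hence $\Ugap(x)\le\eps/2$.

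For condition (ii), fix $z\in\Lzero$. For $\lambda\in\Delta_m$ the vector $\tF(z)-W\lambda$ lies in $[-2W,W]^m$. Denoting its last coordinate by $t(\lambda)$, we have
\[
c(\lambda):=\tF(z)-W\lambda-t(\lambda)\one\in\CC .
\]
By Brouwer's theorem, the continuous map $\lambda\mapsto\nabla\Psi\bigl(\hat F(c(\lambda))-c(\lambda)\bigr)$ of $\Delta_m$ into itself has a fixed point $\lambda$. Write $c=c(\lambda)$, $t=t(\lambda)$ and $b:=\hat F(c)-\tF(z)$, so that $\hat F(c)-c=b+W\lambda+t\one$. The optimality of $\lambda$ in \eqref{eq:Psi} reads $\langle b,\lambda'-\lambda\rangle\le0$ for all $\lambda'\in\Delta_m$. Thus $\langle\lambda,b\rangle=\max_ib_i$, and
\[
\Psi(\hat F(c)-c)=\max_ib_i+\frac W2\|\lambda\|^2+t,\qquad \Phi_c(z)=\Psi(W\lambda+t\one)=\frac W2\|\lambda\|^2+t .
\]
By \eqref{eq:interp}, $\max_ib_i\le\eps/4$. Consequently,
\[
F(\hat x(c))-F(x^0)\le\hat F(c)\le\tF(z)+\frac\eps4\one\le F(z)-F(x^0)+\frac\eps2\one\le\frac\eps2\one .
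\]
So $c\in\CC'$ and $F(\hat x(c))\le F(z)+\frac\eps2\one$. Passing to $X$ costs at most another $\eps/2$.
\end{proof}

It remains to count the calls.

\begin{theorem}[Upper bound]\label{th:upper}
Suppose Assumption~\ref{as:class} holds and $0<\eps\le\min\{W,HD^3\}$. Then Algorithm~\ref{alg} returns an $\eps$-front after at most $C_m\,\NN(W)$ oracle calls, where $C_m$ depends only on $m$.
\end{theorem}

\begin{proof}
Level $k$ has $(2^k+1)^d$ vertices. By Lemma~\ref{lem:halve} and Remark~\ref{rem:free}, the number of calls is
\begin{equation}\label{eq:count}
\lesssim\sum_{k=0}^{I}2^{kd}\Big(1+\Big(\frac{H^2E_k}{\sigma^3}\Big)^{1/7}\Big)\lesssim2^{Id}\Big(1+\Big(\frac{H^2E_I}{\sigma^3}\Big)^{1/7}\Big),
\end{equation}
because $2^d>4^{1/7}$. If $\chi\ge1$, then $I=J$, $E_I\asymp\eps$ and $4^I\asymp W/\eps$. The bound is then $\asymp(W/\eps)^{d/2}\chi^{1/7}$.

Let $\chi<1$, so that $\sigma=\mu$ and $\eps<\mu^3/H^2$. Either $I=J$ or \eqref{eq:I} holds at $k=I$, and in both cases $E_I\le\mu^3/H^2$. Hence \eqref{eq:count} is $\lesssim2^{Id}$. If $I\ge1$, then \eqref{eq:I} fails at $k=I-1$. This gives $E_I\gtrsim\sqrt{\mu^3\eps}/H=\eps\chi^{-1/2}$, and so $2^{Id}\lesssim(W/\eps)^{d/2}\chi^{d/4}$. Proposition~\ref{prop:correct} completes the proof.
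\end{proof}

\section{Sharpness of the Complexity Bound}\label{sec:barrier}

To match Theorem~\ref{th:upper}, we place independent scalar problems on disjoint balls centered on the Pareto set, in such a way that one call advances only one of them by one step. The bound on the third derivative prevents the balls from being small. In the convex case, a flat Pareto set has room for far fewer than $\eps^{-d/2}$ of them. We therefore begin by folding the Pareto set.

\subsection{A folded convex family}
Each step of the following construction adds one variable and doubles the solution path. The doubling device comes from linear programming: see the cube of Klee and Minty \cite{klee}, the parametric examples in \cite{murty,gaertner}, and the reflections of Ben-Tal and Nemirovski \cite{bental}. What we need in addition is strong convexity, a Hessian Lipschitz constant independent of the number of folds, and no loss in the number of points.

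\begin{lemma}\label{lem:fold}
There is an absolute constant $C$ with the following property. Let $0<w\le1$, and let $\nu,s>0$ satisfy $s^5\le\nu$ and $\nu s^2\le w$. Then there are an integer $L\ge0$, a number $P>0$, a $\nu$-strongly convex function $\gamma\ge0$ of $y=(y_0,\dots,y_L)$ with $12$-Lipschitz Hessian, and a finite set $Y\subset\R^{L+1}$ such that:
\begin{itemize}
\item[\rm (i)] $|Y|\ge\frac12\sqrt{w/(\nu s^2)}$, and distinct points of $Y$ are at distance at least $s$;
\item[\rm (ii)] for each $y\in Y$, $\nabla\gamma(y)=(0,\dots,0,p)$ for some $p\in[-P,P]$;
\item[\rm (iii)] for each $y\in Y$, $\|y\|\le C$, $P|y_L|\le Cw$ and $\gamma(y)\le Cw$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $a:=\min\{\nu^{1/5},\sqrt{w/\nu}\}\ge s$ and $\theta:=2^{-5/7}$. Let $L\ge0$ be the largest integer with $4^L\nu a^2\le w$. Since $a^5\le\nu$, we have $4^La^7\le1$, that is,
\begin{equation}\label{eq:a}
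a\le2^{-2L/7}.
\end{equation}
Start from $\gamma_0(y_0):=\frac\nu2y_0^2$, $Y_0:=s\mathbb Z\cap[-a,a]$, $T_0:=a$ and $P_0:=\nu a$. For $k<L$ define
\begin{gather*}
\gamma_{k+1}:=\gamma_k+P_ky_k+\frac\nu2y_{k+1}^2+\frac13\sum_{\pm}\bigl(\pm y_{k+1}-\theta(y_k+T_k)-a\bigr)_+^3,\\
T_{k+1}:=2\theta T_k+a+\sqrt{2P_k/\theta},\qquad P_{k+1}:=2P_k/\theta+\nu T_{k+1}.
\end{gather*}
We construct sets $Y_k\subset\R^{k+1}$ whose points satisfy $|y_k|\le T_k$ and $\nabla\gamma_k(y)=(0,\dots,0,p)$ with $|p|\le P_k$. The set $Y_0$ has this property. Given $y\in Y_k$, put $\pi:=(p+P_k)/\theta\in[0,2P_k/\theta]$, and include in $Y_{k+1}$ the two extensions of $y$ with
\[
y_{k+1}=\pm\bigl(\theta(y_k+T_k)+a+\sqrt\pi\bigr).
\]
Then $a\le|y_{k+1}|\le T_{k+1}$. One of the two new cubic terms has argument $\sqrt\pi$, and the other has a negative argument. Therefore
\[
\partial_{y_k}\gamma_{k+1}=p+P_k-\theta\pi=0,\qquad |\partial_{y_{k+1}}\gamma_{k+1}|=\pi+\nu|y_{k+1}|\le P_{k+1},
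\]
and the earlier partial derivatives remain zero.

Set $\gamma:=\gamma_L-\min\gamma_L$, $Y:=Y_L$ and $P:=P_L$. The function $\gamma$ is $\nu$-strongly convex, and (ii) holds. The two extensions of a point are at distance at least $2a$, so $Y$ is $s$-separated. Also $|Y|\ge2^La/s$, and the maximality of $L$ gives (i).

Up to a quadratic function, $\gamma$ is a sum of terms $\frac13(\langle g,y\rangle-{\rm const})_+^3$ with $g=\pm e_{k+1}-\theta e_k$. These vectors satisfy $\|g\|\le\sqrt2$ and $\sum_g\langle g,v\rangle^2\le4\|v\|^2$. Hence the Hessian of $\gamma$ is Lipschitz with constant $8\sqrt2<12$.

For (iii), write $T_k=t_k\,a(2\theta)^k$ and $P_k=q_k\,\nu a(2/\theta)^k$, so that $t_0=q_0=1$. If $L\ge1$, then $\nu=a^5$, and the recursions become
\[
t_{k+1}=t_k+2^{-2(k+1)/7}+a^2\,2^{4(k+1)/7}\sqrt{q_k},\qquad q_{k+1}=q_k+\theta^{2k+2}t_{k+1}.
\]
By \eqref{eq:a}, the numbers $M_k:=\max\{t_k,q_k\}\ge1$ satisfy
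\[
M_{k+1}\le M_k\bigl(1+2^{-2(k+1)/7}+2^{-4(L-k-1)/7}\bigr)\bigl(1+\theta^{2k+2}\bigr),\qquad k<L .
\]
The product of these factors is bounded by an absolute constant. Consequently $T_k=\OO(2^{-2(L-k)/7})$, which bounds $\|y\|$ on $Y$, and $P_LT_L=\OO(4^L\nu a^2)=\OO(w)$. Finally, $\gamma$ is even in $y_L$, so its minimizer $y^\star$ has $y^\star_L=0$. For $y\in Y$, convexity gives $\gamma(y)\le\langle\nabla\gamma(y),y-y^\star\rangle\le P_LT_L$.
\end{proof}

\subsection{Hidden scalar problems along the Pareto set}
In this subsection the data are normalized. Let $0<w\le1$ and $\mu\ge\eps>0$, and put $\chi:=\eps/\mu^3$. Define
\begin{gather*}
N:=\lceil\chi^{1/7}\rceil,\qquad r:=\sqrt{\eps/\mu},\qquad \rho:=r\max\{1,\chi^{-1/4}\},\qquad h:=8\eps\rho/r,\\
s:=\rho/\sqrt N,\qquad G:=h/s,\qquad \delta:=h/(32N),\qquad \nu:=A\mu N .
\end{gather*}
Here $A\ge512$ is an absolute constant, fixed in the proof of Lemma~\ref{lem:member}. We assume that
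\begin{equation}\label{eq:room}
A\mu\rho^2\le w .
\end{equation}
If $\chi\ge1$, then $\rho=r=\mu\sqrt\chi\le1$, $h=8\eps$ and $\rho^3=\eps\sqrt\chi$. If $\chi<1$, then $N=1$, $\rho=\mu\chi^{1/4}$, $h=8\rho^3$ and $\rho^3\le\mu\rho^2\le1$. In both cases,
\begin{equation}\label{eq:params}
8\eps\le h\le8\mu\rho^2,\qquad hN^{7/2}\le100\rho^3,\qquad r\le\rho\le\min\{1,\mu N^{7/2}\}.
\end{equation}
In particular $s^5\le\rho N^{-5/2}\le\nu$ and $\nu s^2\le w$, so Lemma~\ref{lem:fold} applies.

We take $d$ copies of the folded function. For $y=(y^{(1)},\dots,y^{(d)})$ let
\[
\Gamma(y):=\sum_{k=1}^d\gamma(y^{(k)}),\qquad \tau(y):=\bigl(y^{(1)}_L,\dots,y^{(d)}_L\bigr).
\]
Enumerate $Y^d$ as $y^1,\dots,y^M$. Since $\nu s^2=A\eps\max\{1,\chi^{-1/2}\}$,
\begin{equation}\label{eq:MN}
MN\gtrsim1+(w/\eps)^{d/2}\min\{\chi^{1/7},\chi^{d/4}\}.
\end{equation}
The open balls $B_j$ with center $y^j$ and radius $s/2$ are disjoint. Fix a smooth radial function $\beta$ with values in $[0,1]$, equal to $1$ for $\|y\|\le1/4$ and to $0$ for $\|y\|\ge1/2$. We choose its profile independently of the dimension, so that its first three derivatives are bounded by absolute constants.

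A second variable $u$ consists of $MN$ blocks of dimension $q$, indexed by $(j,l)\in[M]\times[N]$. Let $v_{j,l}$ be a unit vector supported on block $(j,l)$. With the smoothed maximum $S=S_\delta$ of Lemma~\ref{lem:smax}, define
\begin{align*}
\psi_j(u)&:=S\bigl((G\langle v_{j,l},u\rangle-8l\delta)_{l\in[N]}\bigr),\\
t_j(y,u)&:=h\,\beta\bigl((y-y^j)/s\bigr)+\psi_j(u),\\
t_\infty(u)&:=2G\bigl(\sqrt{\rho^2+\|u\|^2}-2\rho\bigr),\\
R(y,u)&:=S(0,t_\infty,t_1,\dots,t_M).
\end{align*}
Each $\psi_j$ is a smoothed function of Nemirovski--Yudin type \cite{nemirovski}, as used for scalar lower bounds in \cite{agarwal,garg}. The bump lifts $\psi_j$ above the constant argument $0$ on the ball $B_j$, and $t_\infty$ makes distant queries useless. Note that $t_\infty(u)<0$ for $\|u\|\le\rho$, and that $R\ge0$ and $R(y,0)\le h$.

Fix $b_1,\dots,b_m\in\R^d$ whose convex hull contains $[-1,1]^d$, and a constant $C_1\ge1$, depending only on $m$, that bounds all $\|y^j\|$. For $x=(y,u,\zeta)$ with $\zeta\in\R$, the objectives are
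\begin{equation}\label{eq:family}
\begin{aligned}
f_i(x):={}&\Gamma(y)-P\langle b_i,\tau(y)\rangle+R(y,u)+\frac\mu2\|u\|^2+\frac{1+\mu}2\zeta^2\\
&+(\|y\|-C_1)_+^3+(\|u\|-1)_+^3 .
\end{aligned}
\end{equation}
Put $z^j:=(y^j,0,0)$. By Lemma~\ref{lem:fold}(iii) and $h\le w$, we have $|f_i(z^j)|\le C_2w$ with $C_2$ depending only on $m$. The initial point is $x^0:=(y^1,0,\zeta^0)$, where $\zeta^0>0$ and $\frac{1+\mu}2(\zeta^0)^2=2C_2w$. It does not depend on the vectors $v_{j,l}$, and every $z^j$ lies in $\Lzero$.

\begin{lemma}\label{lem:member}
There is $C_0\ge1$, depending only on $m$, such that $(F,x^0)\in\mathcal F_m(C_0,C_0,C_0w,\mu)$ for all $q$ and all unit vectors $v_{j,l}$ as above.
\end{lemma}

\begin{proof}
The function $S$ is convex, its gradient lies in a unit simplex, and $\psi_j$ and $t_\infty$ are convex. Hence $R+\frac12C_\beta hs^{-2}\|y\|^2$ is convex, where $C_\beta$ is an absolute bound on $\|\nabla^2\beta\|$. By \eqref{eq:params}, $hs^{-2}\le8\mu N$. With $A:=\max\{512,8C_\beta+1\}$, every $f_i$ is therefore $\mu$-strongly convex.

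Let $t:=(0,t_\infty,t_1,\dots,t_M)$. We claim that $\|\nabla^kt\|\lesssim G^k\delta^{1-k}$ for $k=1,2,3$. The bumps vanish outside disjoint balls, and their derivatives are $\lesssim hs^{-k}=G^kh^{1-k}$. The derivatives of $t_\infty$ are $\lesssim G\rho^{1-k}$, and $\delta\le h\le G\rho$. Each $\psi_j$ obeys the claimed bound by Lemma~\ref{lem:smax}. Since the $\psi_j$ depend on disjoint groups of variables, so does the vector $(\psi_j)_j$. This proves the claim. The chain rule, Lemma~\ref{lem:smax} and \eqref{eq:params} now give
\[
\|\nabla^3R\|\lesssim G^3/\delta^2=1024\,hN^{7/2}/\rho^3\lesssim1 .
\]
The other terms of \eqref{eq:family} have Hessians with absolute Lipschitz constants.

Every term of \eqref{eq:family} except the second is nonnegative, and $\max_i\langle-b_i,\tau\rangle\ge\|\tau\|_1$. On $\Lzero$ we have $\max_if_i\le3C_2w$. Thus each nonnegative term, as well as $P\|\tau(y)\|_1$, is at most $3C_2w$ there. It follows that $\|x\|\lesssim1$ and $-f_i(x)\lesssim w$ on $\Lzero$.
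\end{proof}

The next lemma shows that an $\eps$-front must solve all $M$ hidden problems.

\begin{lemma}\label{lem:solve}
Let $X$ be an $\eps$-front of \eqref{eq:family}, and let $j\in[M]$. Then $X$ contains a point $(y,u,\zeta)$ with $\|y-y^j\|\le s/4$. Every such point of $X$ satisfies
\[
\|u\|\le4\rho\qquad\text{and}\qquad G\langle v_{j,N},u\rangle\le-2\eps .
\]
\end{lemma}

\begin{proof}
Since $z^j\in\Lzero$, some $x=(y,u,\zeta)\in X$ has $F(x)\le F(z^j)+\eps\one$. By Lemma~\ref{lem:fold}(ii) and the choice of the $b_i$, there is $\lambda\in\Delta_m$ such that $y^j$ minimizes the $\nu$-strongly convex function $\Gamma-P\langle\sum_i\lambda_ib_i,\tau\rangle$. Averaging the inequalities with these weights gives
\[
\frac\nu2\|y-y^j\|^2\le R(y^j,0)+\eps\le2h\le16\mu Ns^2 .
\]
As $A\ge512$, we get $\|y-y^j\|\le s/4$.

Now let $x=(y,u,\zeta)\in X$ be any point with $\|y-y^j\|\le s/4$. At $y$ the $j$th bump equals $h$ and the others vanish. Put $u^\star:=-rN^{-1/2}\sum_lv_{j,l}$. Then $\|u^\star\|=r$, and $G\langle v_{j,l},u^\star\rangle=-8\eps$ for all $l$. We claim that
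\begin{equation}\label{eq:ustar}
R(y,u^\star)\le\frac34h-4\eps .
\end{equation}
At $(y,u^\star)$, all arguments of the outer $S$ other than $t_j$ are nonpositive. If $t_j\le2\delta$, then $R\le3\delta\le h/4$, and \eqref{eq:ustar} follows from $h\ge8\eps$. This covers $N\ge2$, because then $h=8\eps$ and $t_j\le h-8\eps-7\delta<0$. If $N=1$ and $t_j>2\delta$, Lemma~\ref{lem:smax}(iii) gives $R=t_j=h-8\eps-8\delta=\frac34h-8\eps$. So \eqref{eq:ustar} holds.

Replacing $u$ by $u^\star$ changes all objectives by the same amount. Since $\Ugap(x)\le\eps$, $\mu r^2=\eps$ and $r\le1$,
\[
R(y,u)+\frac\mu2\|u\|^2\le R(y,u^\star)+\frac\eps2+\eps\le\frac34h-2\eps .
\]
With $R\ge0$ and $h\le8\mu\rho^2$, this gives $\|u\|\le4\rho$. The second assertion follows from
\[
R(y,u)\ge t_j\ge h+G\langle v_{j,N},u\rangle-8N\delta=\frac34h+G\langle v_{j,N},u\rangle .\qedhere
\]
\end{proof}

\subsection{The lower bound}
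We now show that the hidden vectors can be discovered only one at a time.

\begin{proposition}\label{prop:hidden}
Let $q$ be sufficiently large. For every method that makes fewer than $MN$ calls, there are vectors $v_{j,l}$ such that the method returns an $\eps$-front of \eqref{eq:family} with probability less than $1/2$.
\end{proposition}

\begin{proof}
Draw the $v_{j,l}$ independently and uniformly from the unit spheres of their blocks, and fix the seed of the method. We compare the true run with the following simulated run.

Start with counters $k_j=0$, and call $v_{j,l}$ \emph{concealed} if $l>k_j$. On a query $(y,u,\zeta)$, first increase $k_j$ by one if $y\in B_j$ and $k_j<N$. At most one counter changes, because the balls are disjoint. Then answer according to \eqref{eq:family}, with every concealed vector replaced by zero. If the method is undefined on the resulting answers, or asks for its $MN$th call, let it stop with empty output. At the end some counter satisfies $k_j<N$. Take the first such $j$, and treat the first output point with $\|y-y^j\|\le s/4$, if there is one, as a final query.

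Put $\delta_0:=\min\{\delta,\eps\}$. Let $\mathcal B$ be the event that some query of the simulated run has $\|u\|\le6\rho$ and $G|\langle v,u\rangle|>\delta_0$ for a vector $v$ that was concealed just before this query. Each query is determined by the vectors revealed earlier. Given those, the concealed vectors are still uniformly distributed, so $\mathbb E\langle v,u\rangle^2\le\|u\|^2/q$. Chebyshev's inequality and a union bound give
\[
\Pr(\mathcal B)\le(MN)^2\,\frac{36G^2\rho^2}{q\,\delta_0^2}\le\frac14
\]
for large $q$.

Suppose that $\mathcal B$ does not occur. We show that near each query, $R$ is unchanged when the vectors concealed after the counter update are replaced by zero. All inequalities below hold both before and after this replacement, and we use Lemma~\ref{lem:smax}(iii) in each case.
\begin{itemize}
\item If $\|u\|>6\rho$, then $t_\infty>G\|u\|+2G\rho\ge G\|u\|+2h$, whereas $t_j\le G\|u\|+h$ for all $j$. Hence all $t_j$ can be dropped.
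\item Let $\|u\|\le6\rho$ and $y\in B_j$, and suppose that $\psi_j$ still contains a concealed vector. The vector $v_{j,k_j}$ has just been revealed, so its argument in $\psi_j$ is at least $-(8k_j+1)\delta$. The concealed arguments are at most $-(8k_j+7)\delta$ and can be dropped.
\item Let $\|u\|\le6\rho$ and $y\notin B_j$. The concealed arguments of $\psi_j$ are at most $-7\delta$. If some argument of $\psi_j$ exceeds $-5\delta$, they can be dropped. Otherwise $t_j=\psi_j\le-4\delta$, and $t_j$ can be dropped from the outer $S$, which has the argument $0$.
\end{itemize}
Thus the simulated answers are the true ones, and by induction the two runs coincide.

For the index $j$ selected at the end, $v_{j,N}$ is concealed. So either the output has no point with $\|y-y^j\|\le s/4$, or the selected point satisfies $\|u\|>6\rho$ or $G|\langle v_{j,N},u\rangle|\le\eps$. By Lemma~\ref{lem:solve}, the output is not an $\eps$-front. The success probability, averaged over the vectors and the seed, is therefore at most $1/4$. The same bound holds for some fixed choice of the vectors.
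\end{proof}

\begin{theorem}[Lower bound]\label{th:lower}
There are $\alpha_m,c_m>0$, depending only on $m$, with the following property. Let $\overline W:=\min\{W,HD^3\}$ and $0<\eps\le\alpha_m\overline W$. Suppose that, on every member of $\mathcal F_m(H,D,W,\mu)$, a method makes at most $k$ oracle calls and returns an $\eps$-front with probability at least $1/2$. Then
\[
k\ge c_m\,\NN(\overline W).
\]
\end{theorem}

\begin{proof}
We apply the construction with the normalized data
\[
w:=\frac{\overline W}{HD^3},\qquad \eps':=\frac{C_0^4\eps}{HD^3},\qquad \mu':=\max\Big\{\frac{C_0^2\mu}{HD},\eps'\Big\}.
\]
Then $w/\eps'\asymp\overline W/\eps$, and $\chi':=\eps'/\mu'^3\asymp\chi$, with $\chi$ as in \eqref{eq:N}. Take $\alpha_m:=1/(AC_0^4)$, so that $A\eps'\le w$. If \eqref{eq:room} fails, then $\chi'<1$ and $(w/\eps')\sqrt{\chi'}<A$. In that case $\NN(\overline W)\lesssim1\le k$.

Otherwise let $(F',x'^0)$ be a member of the family \eqref{eq:family}, and set
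\[
F(x):=\frac{HD^3}{C_0^4}\,F'\Big(\frac{C_0x}D\Big),\qquad x^0:=\frac D{C_0}x'^0 .
\]
By Lemma~\ref{lem:member}, $(F,x^0)\in\mathcal F_m(H,D,W,\mu)$. The scaling converts oracle calls into oracle calls, and $\eps$-fronts of $F$ into $\eps'$-fronts of $F'$. Proposition~\ref{prop:hidden} gives $k\ge MN$, and \eqref{eq:MN} gives $MN\gtrsim\NN(\overline W)$.
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower} together determine the complexity.

\begin{corollary}\label{cor:main}
If $W\le HD^3$ and $\eps\le\alpha_mW$, the deterministic and the randomized oracle complexity of finding an $\eps$-front on $\mathcal F_m(H,D,W,\mu)$ are both given by \eqref{eq:regimes}, up to factors depending only on $m$. If $W>HD^3$ and $\eps\le\alpha_mHD^3$, the same holds with factors that also depend on $W/(HD^3)$. In particular, for convex objectives and any fixed $m$, $H$, $D$ and $W$, the complexity is
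\[
\Theta\bigl(\eps^{-(7m-3)/14}\bigr)\qquad\text{as }\eps\to0 .
\]
\end{corollary}

\section{Conclusion}

We have determined the second-order oracle complexity of approximating the Pareto front of convex objectives with Lipschitz continuous Hessians. The answer locates the thresholds at which sharing work along the front begins to help in the worst case. For $\eps\ge\mu D^2$ it does not help. Below $\mu D^2$, warm starts reduce the cost of each vertex. Below $\mu^3/H^2$, Newton models replace most of the vertices altogether. One regularized Newton method is optimal in all three ranges.

The bounds count oracle calls rather than arithmetic operations, and the lower bound uses a dimension that grows with $1/\eps$. We have not determined the complexity in a fixed dimension, the best dependence on $m$, or the best dependence on $W$ when $W\gg HD^3$.

\appendix
\section{Two auxiliary lemmas}

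The first lemma defines \textsc{Halve}. It adapts the accelerated proximal extragradient scheme of \cite{monteiro} to $\Phi_c$. The idea of fixing the proximal parameter in advance and bounding the total number of inner steps is due to Kovalev and Gasnikov \cite{kovalev}. Phases with constant weights are also used in \cite{superfast}.

\begin{lemma}\label{lem:halve}
In the setting of Section~\ref{sec:algorithm}, let $c$, $E>0$ and a point $x$ with $\Gap_c(x)\le E$ be given. A point $x'$ with $\Gap_c(x')\le E/2$ can be computed with $\OO(K)$ oracle calls, where $K:=\lceil(H^2E/\sigma^3)^{1/7}\rceil$ and the implied constant is absolute.
\end{lemma}

\begin{proof}
Put $\eta:=\sigma K^2$ and $\bar r:=\sqrt{E/(56\eta K)}$. The definition of $K$ gives $H\bar r\le\eta$.

\emph{Inner loop.} Given a center $y$, let $\Theta:=\Phi_c+\frac\eta2\|\cdot-y\|^2$, with minimizer $p$. Start at $z_0:=y$ and repeat the step \eqref{eq:step}, stopping at the first $j$ with $r_j:=\|z_j-z_{j-1}\|\le\bar r$. Let $\xi_j$ be the vector from Lemma~\ref{lem:step} for the $j$th step. By \eqref{eq:s3},
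\[
\ell_j(z):=\Phi_c(z_j)+\langle\xi_j,z-z_j\rangle-\frac H3r_j^3
\]
is a minorant of $\Phi_c$. The minimum of $\ell_j+\frac\eta2\|\cdot-y\|^2$ is $\ell_j(y)-\|\xi_j\|^2/(2\eta)$, and it is at most $\Theta(p)$. Computing this minimum from the value and gradient at $z_j$, and using \eqref{eq:s2}, we get
\begin{equation}\label{eq:inner}
\Theta(z_j)-\Theta(p)\le\Theta(z_j)-\ell_j(y)+\frac{\|\xi_j\|^2}{2\eta}\le\frac H3r_j^3+\frac{9H^2r_j^4}{8\eta}.
\end{equation}
At the final step the right-hand side is at most $2\eta\bar r^2=E/(28K)$. In particular, the final point is within $2\bar r$ of $p$.

To count the steps, put $\omega:=\|y-p\|/\bar r$, $a_j:=(\Theta(z_j)-\Theta(p))/(H\bar r^3)$ and $t_j:=r_j/\bar r$. By \eqref{eq:s1},
\[
a_1\le\omega^3/2,\qquad a_{j-1}-a_j\ge t_j^3/6 .
\]
At a nonfinal step $t_j>1$, and \eqref{eq:inner} gives $a_j\le2t_j^4$. Let $k:=\lfloor\omega^2\rfloor+1$. If the steps $2,\dots,k+1$ are all nonfinal, one of them has $t_j^3\le6a_1/k\le3\omega$. Hence $a_{k+1}\le2(3\omega)^{4/3}$. Every later nonfinal step lowers $a_j$ by at least $1/6$. The loop therefore uses $\OO(1+\omega^2)$ calls, including the one that evaluates the final $\xi_j$.

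\emph{Outer loop.} Set $x_0=v_0:=x$ and $A_k:=K+k$. For $k=0,\dots,7K-1$, run the inner loop with center
\[
y_k:=\frac{A_kx_k+v_k}{A_{k+1}} .
\]
Let $x_{k+1}$, $\xi$ and $\ell$ be its final point, vector and minorant, and put $v_{k+1}:=v_k-(K/\eta)\xi$. The output is $x':=x_{7K}$.

Consider
\[
\mathcal E_k:=A_k\Gap_c(x_k)+\frac\eta{2K}\|v_k-x_c\|^2 .
\]
Strong convexity gives $\mathcal E_0\le2KE$. Since $\ell$ is an affine minorant of $\Phi_c$,
\[
A_k\Phi_c(x_k)+\Phi_c^\star\ge A_k\ell(x_k)+\ell(x_c)=A_{k+1}\ell(y_k)+\langle\xi,x_c-v_k\rangle .
\]
Expanding $\|v_{k+1}-x_c\|^2$, and using $K\le A_{k+1}$ and \eqref{eq:inner}, we obtain
\[
\mathcal E_{k+1}-\mathcal E_k\le A_{k+1}\Big(\Phi_c(x_{k+1})-\ell(y_k)+\frac{\|\xi\|^2}{2\eta}\Big)\le A_{k+1}\Big(\frac E{28K}-\frac\eta2\|x_{k+1}-y_k\|^2\Big).
\]
Summation, with $K\le A_{k+1}\le8K$, yields
\[
8K\,\Gap_c(x')+\frac{K\eta}2\sum_k\|x_{k+1}-y_k\|^2\le4KE .
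\]
Thus $\Gap_c(x')\le E/2$ and $\sum_k\|x_{k+1}-y_k\|^2\le448K\bar r^2$. The $k$th inner loop has $\omega\le2+\|x_{k+1}-y_k\|/\bar r$. Hence all inner loops together use $\OO(K)$ calls.
\end{proof}

The second lemma is a version of the randomized smoothing in \cite{agarwal,garg}. A product kernel makes the constants independent of the number of arguments, which keeps logarithms out of Theorem~\ref{th:lower}.

\begin{lemma}\label{lem:smax}
For $\delta>0$ and every finite number of arguments, there is a smooth convex function $S=S_\delta$ with the following properties.
\begin{itemize}
\item[\rm (i)] $\max_it_i\le S(t)\le\max_it_i+\delta$, and $\nabla S(t)$ lies in the unit simplex.
\item[\rm (ii)] $\|\nabla^kS\|\le C\delta^{1-k}$ for $k=1,2,3$, with an absolute constant $C$.
\item[\rm (iii)] Any set of arguments satisfying $t_i<\max_jt_j-2\delta$ can be dropped without changing $S$ near $t$. For a single argument, $S(t)=t$.
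\end{itemize}
\end{lemma}

\begin{proof}
By the scaling $S_\delta(t):=\delta S_1(t/\delta)$, we may take $\delta=1$. Fix a smooth even function $\varphi$ supported in $[-1/2,1/2]$ with $\int\varphi^2=1$. Let $Z$ and $Z'$ be independent random vectors with density $\Pi(z):=\prod_i\varphi(z_i)^2$, and define
\[
S(t):=\mathbb E\max_i\,(t_i+Z_i+Z_i').
\]
Thus $S=\max*\,\Pi*\Pi$. This function is smooth, convex and nondecreasing, and $S(t+a\one)=S(t)+a$. Since $Z_i+Z_i'$ has mean zero and absolute value at most $1$, properties (i) and (iii) follow.

The variables $2\varphi'(Z_i)/\varphi(Z_i)$ are independent, with mean zero and variance $V:=4\int(\varphi')^2$. Hence, for every direction $v$,
\[
\int|\partial_v\Pi|=\mathbb E\Big|\sum_iv_i\frac{2\varphi'(Z_i)}{\varphi(Z_i)}\Big|\le\sqrt V\,\|v\| .
\]
Also $|\partial_v\max|\le\|v\|$ almost everywhere. Placing at most one directional derivative on each of the three factors of the convolution gives $\|\nabla^kS\|\le V^{(k-1)/2}$ for $k=1,2,3$.
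\end{proof}

\end{document}
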